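\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\cX}{\underline{\mathbf{X}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\begin{frontmatter}

\title{The cost of orthogonality in Kronecker tensor decomposition:
lower bounds and constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

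\begin{abstract}
The TTr1SVD algorithm and its randomized versions compute a Kronecker Tensor
Decomposition (KTD) with mutually orthogonal terms. This paper studies how many
terms orthogonality costs. For $M$ factors with two entries each, we construct
real tensors of KTD rank at most $R$ whose orthogonal decompositions all have at
least $(M/(CR^3\ln^2M))^{\lfloor R/2\rfloor}$ terms, even if complex factors and
a small error are allowed. Since $M^{R-1}$ terms always suffice, the largest
orthogonal rank of such tensors is $M^{\Theta(R)}$ for $2\le R\le M^{1/4}$. For
tree-structured decompositions, which include all outputs of the TTr1SVD
framework, we obtain the exact exponent $R-1$ for every fixed $R$. For arbitrary
block sizes, we show that $(M/\log R)^{\Omega(\log R)}$ orthogonal terms can be
necessary to capture even a fraction $R^{-1/4}$ of the energy. The main proof
turns an orthogonal decomposition into disjoint Boolean subcubes and uses
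analytic continuation to compare $R$ probability measures on them.
\end{abstract}

\end{frontmatter}

\section{Introduction}
The KTD writes a tensor as a sum of Kronecker products of $M$ small tensors
\cite{phan,bw}. After a rearrangement of the entries, it is a Canonical Polyadic
Decomposition (CPD) of order $M$. It is commonly computed with the TTr1SVD
algorithm \cite{blw,salmi}, which Ahmadi-Asl, Rezaeian, de Almeida and Liu
\cite{source} accelerated by randomization. The terms produced in this way are
mutually orthogonal. Orthogonality makes the truncation error explicit, and it
is the basis of the error analysis in \cite{source}. It also guarantees that
best approximations exist \cite{zeng}.

The error bounds in \cite{source} are expressed through the singular values met
in the TTr1SVD tree. For compression, one would like to compare with the best
KTD of rank $R$ instead. This leads to a question that does not depend on the
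algorithm. \emph{If a tensor is a sum of $R$ Kronecker products, how many
orthogonal Kronecker products are needed to represent it?} The minimum is the
orthogonal rank \cite{kolda}. For $M=2$, the SVD shows that $R$ terms suffice.

Two methods are known for separating orthogonal rank from rank. The first uses
uniqueness of the CPD. Zeng \cite[Lemma 3.1]{zeng} obtains a strict inequality
in this way. The uniqueness theorems of \cite{lp} extend to longer
decompositions, with a number of terms linear in $M$. The second method bounds
the orthogonal rank from below by the squared ratio of the Frobenius norm to the
spectral norm \cite[(2.6)]{li}. Over the reals, it shows that
$\operatorname{Re}\,(1,\mathrm i)^{\otimes M}$ has orthogonal rank $2^{M-1}$,
although its rank is at most $M+1$; see \cite[Proposition 3.4]{li} and
\cite{aku}. That gap comes from the choice of field, since the same tensor is a
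sum of two orthogonal complex terms. It also says nothing about growth in $M$ at
fixed rank. We know of no earlier superpolynomial gap over $\mathbb C$, and of
no earlier bound superlinear in $M$ at fixed rank over either field.

Our contributions are the following.
\begin{itemize}
\item For factors with two entries, the largest orthogonal rank of a tensor of
rank at most $R$ lies between $(M/(CR^3\ln^2M))^{\lfloor R/2\rfloor}$ and
$M^{R-1}$, over $\mathbb R$ and over $\mathbb C$ (Theorem~\ref{thm:main} and
Corollary~\ref{cor:worst}). In particular, no bound of the form $f(R)M^{O(1)}$
holds, for any function $f$.
\item For tree-structured decompositions and fixed $R$, the worst case is
$M^{R-1-o(1)}$. A simple Gram--Schmidt tree attains this exponent.
\item For an explicit approximation problem, the optimal number of orthogonal
terms is $M^{\lfloor R/2\rfloor+o(1)}$, while the best tree needs
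$M^{R-1+o(1)}$ (Theorem~\ref{thm:sharp}).
\item For arbitrary block sizes, a superpolynomial gap remains even when the
relative error tends to one (Theorem~\ref{thm:const}).
\end{itemize}

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:upper} gives the
upper bound. Section~\ref{sec:cube} proves the probabilistic tool that we need.
The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:con} lists
what remains open.

\section{Preliminaries}\label{sec:pre}
Consider a KTD $\cX=\sum_r\sigma_r\,\cX_r^{(1)}\otimes\cdots\otimes\cX_r^{(M)}$
whose $i$-th factors have $J_i$ entries. A fixed permutation of the entries of
$\cX$ turns each term into the tensor product of its vectorized factors
\cite{bw}. This permutation preserves inner products. We therefore work with
\[
\x\in\mathbb C^{J_1}\otimes\cdots\otimes\mathbb C^{J_M},
\]
and call $i=1,\dots,M$ the \emph{modes}. The KTD rank of $\x$ is the least
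number of product vectors $\ba^1\otimes\cdots\otimes\ba^M$ that sum to $\x$. The
format is \emph{binary} if every $J_i=2$. This is the finest KTD of an array
whose side lengths are powers of two.

The norm $\|\cdot\|$ is the Frobenius norm, and inner products are
conjugate-linear in the first argument. The first two coordinate vectors are
$\e_0$ and $\e_1$. Two product vectors are orthogonal exactly when their factors
are orthogonal in at least one mode. For unit vectors, put
\[
d(\ba,\bb)=\sqrt{1-|\ip{\ba}{\bb}|^2}=2^{-1/2}\|\ba\ba^*-\bb\bb^*\|.
\]
The second expression shows that $d$ satisfies the triangle inequality.

\begin{defn}(Tree-structured family)
A family of nonzero product vectors is \emph{tree-structured} if it has at most
one member, or if the following holds in some mode: the factors of its members
lie on two or more mutually orthogonal lines, and the members on each line form
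a nonempty tree-structured family.
\end{defn}

By induction, a tree-structured family is orthogonal, and its subfamilies are
tree-structured. The left singular vectors at each node of the TTr1SVD are
orthonormal. Hence its output is tree-structured for every order of the modes
and every truncation. The same is true of the randomized version in
\cite{source}, for any sketch, oversampling and number of power iterations.

\begin{defn}(Orthogonal rank and tree rank)
For $\varepsilon\ge0$, let $\rank_\perp^\varepsilon(\x)$ be the least size of an
orthonormal family of product vectors whose span is within distance
$\varepsilon$ of $\x$. Define $\rank_{\rm tree}^\varepsilon(\x)$ in the same way
with tree-structured families. We omit $\varepsilon$ when it is zero.
\end{defn}

Complex factors are allowed in this definition. Our examples are real, and our
constructions give real terms when the input factors are real. Thus the results
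also hold over $\mathbb R$.

\section{Orthogonal Kronecker tensor decomposition}\label{sec:upper}
Algorithm~\ref{alg:gs} converts a given KTD into an orthogonal one. Each
Gram--Schmidt vector eliminates all earlier components. The idea is elementary,
and it resembles sequential nulling in optical receivers \cite{bondurant}.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$\x=\sum_{r=1}^R\bu_r\otimes\y_r$, where the $\y_r$ are product vectors
of order $M-1$.}
\Output{Tree-structured terms that sum to $\x$.}
\caption{Gram--Schmidt tree}\label{alg:gs}
If $R=1$ or $M=1$, return $\x$ (or nothing if $\x=0$)\;
Apply Gram--Schmidt to $\bu_1,\dots,\bu_R$ to get $\bb_1,\dots,\bb_R$, with
$\bb_s=0$ if $\bu_s$ depends on its predecessors\;
\For{all $s$ with $\bb_s\ne0$}{
Decompose $\sum_{r\ge s}\ip{\bb_s}{\bu_r}\y_r$ recursively, and prepend the
factor $\bb_s$ to each term\;}
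\end{algorithm}

\begin{thm}\label{thm:upper}
In any format with $M$ modes, a tensor of KTD rank at most $R$ satisfies
\[
\rank_\perp(\x)\le\rank_{\rm tree}(\x)\le\binom{M+R-2}{R-1}\le M^{R-1}.
\]
\end{thm}

\begin{proof}
Since $\bu_r=\sum_{s\le r}\ip{\bb_s}{\bu_r}\bb_s$, the output of
Algorithm~\ref{alg:gs} sums to $\x$. Its largest possible size $N(R,M)$ obeys
$N(1,M)=N(R,1)=1$ and $N(R,M)\le\sum_{s=1}^RN(s,M-1)$. The binomial coefficient
solves this recursion with equality.
\end{proof}

\begin{exa}({\bf TTr1SVD at rank two})
The TTr1SVD can be far from this bound. Let $\bu_\pm=(\cos\phi,\pm\sin\phi)$
with $0<\phi<\pi/4$, and let $\x_m^\pm=\bu_+^{\otimes m}\pm\bu_-^{\otimes m}$.
Then $\x_m^+\perp\x_m^-$ and
\[
\x_m^\pm=\cos\phi\;\e_0\otimes\x_{m-1}^\pm+\sin\phi\;\e_1\otimes\x_{m-1}^\mp .
\]
Up to normalization, this is an SVD of the first unfolding. Its two singular
values are nonzero for $m\ge2$ and distinct for $m\ge3$. So the TTr1SVD of
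$\x_M^+$ has $2^{M-1}$ terms, while Algorithm~\ref{alg:gs} returns at most $M$.
A bound on the orthogonal rank therefore cannot be read off from the TTr1SVD.
\end{exa}

\section{Disjoint subcubes under a change of measure}\label{sec:cube}
Let $V$ be a finite set of variables. A \emph{subcube} of $\{0,1\}^V$ is
obtained by fixing the values of some of them. For $\pi\in[0,1]^V$, let
$\mathbb P_\pi$ be the product measure under which $\xi_v=1$ with probability
$\pi_v$. The next lemma says that if a few disjoint subcubes cover almost all of
one product measure, then they also cover most of a second one. The two measures
may be nearly mutually singular. Complex analysis is used in a related way in
population recovery \cite{ms}.

\begin{lem}\label{lem:transfer}
Let $\mathcal U$ be the complement of the union of at most $K$ disjoint
subcubes, each of which fixes at most $M$ variables. Let $0<\gamma\le1/2$ and
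$\pi,q\in[0,1]^V$. Assume that every $v$ with $\pi_v\ne q_v$ satisfies
\begin{equation}\label{eq:close}
q_v\le\tfrac12,\qquad|\pi_v-q_v|\le(1-\gamma)q_v.
\end{equation}
If $\mathbb P_\pi(\mathcal U)\le\eta$, then for every integer $\ell\ge1$,
\[
\mathbb P_q(\mathcal U)\le(K+1)\left[e^{-\gamma\ell}+\eta\,(3M/\gamma)^\ell\right].
\]
\end{lem}

\begin{proof}
Let $S_k^0$ and $S_k^1$ be the variables that the $k$-th subcube fixes to $0$
and to $1$. By disjointness, $\mathbb P_y(\mathcal U)$ equals the multilinear
polynomial
\[
H(y)=1-\sum_k\prod_{v\in S_k^1}y_v\prod_{v\in S_k^0}(1-y_v).
\]
Put $y(z)=q+z(\pi-q)$ and $g(z)=H(y(z))$ for $z\in\mathbb C$. We must bound
$g(0)$.

\paragraph{Step 1: A bound on a disc}
Let $\rho=1/(1-\gamma)\le2$ and $|z|\le\rho$. If $\pi_v\ne q_v$, then
$|y_v(z)-q_v|\le q_v\le1/2$, so $|y_v(z)|\le1$ and $|1-y_v(z)|\le1$. These two
bounds are trivial if $\pi_v=q_v$. Hence $|g(z)|\le K+1$.

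\paragraph{Step 2: The Taylor coefficients at $z=1$}
By multilinearity, $g(z)=\sum_nc_n(z-1)^n$ with
\[
c_n=\sum_{|S|=n}\partial_SH(\pi)\prod_{v\in S}(\pi_v-q_v).
\]
Only variables with $\pi_v\ne q_v$ contribute. For them, \eqref{eq:close} gives
$\min(\pi_v,1-\pi_v)\ge\gamma q_v>0$. Differentiating
$H(y)=\sum_{\xi\in\mathcal U}\mathbb P_y(\xi)$ gives
\[
\partial_SH(\pi)=\mathbb E_\pi\Big[\mathbf 1_{\mathcal U}(\xi)
\prod_{v\in S}\frac{\xi_v-\pi_v}{\pi_v(1-\pi_v)}\Big].
\]
The factor for $v$ has modulus at most $1/(\gamma q_v)$. Thus each summand of
$c_n$ has modulus at most $\eta\gamma^{-n}$. Moreover, for nonempty $S$ we have
$\partial_SH=0$ unless $S\subseteq S_k^0\cup S_k^1$ for some $k$. Therefore
\[
|c_n|\le(K+1)\,\eta\,(M/\gamma)^n.
\]
Let $g_\ell(z)=\sum_{n<\ell}c_n(z-1)^n$ and $A=(K+1)\eta(3M/\gamma)^\ell$. On
the disc $|z|\le\rho$ we have $|z-1|\le3$, and so $|g_\ell(z)|\le A/2$.

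\paragraph{Step 3: The maximum principle}
The polynomial $f=g-g_\ell$ vanishes to order at least $\ell$ at $z=1$. It is
bounded by $K+1+A/2$ on the disc. The function $b(z)=\rho(z-1)/(\rho^2-z)$ has
modulus one on $|z|=\rho$, and $|b(0)|=1-\gamma$. The maximum principle for
$f/b^\ell$ gives $|f(0)|\le(K+1+A/2)(1-\gamma)^\ell$. Consequently
$g(0)\le(K+1)e^{-\gamma\ell}+A$.
\end{proof}

\section{Lower bounds for the orthogonal KTD}\label{sec:lower}
We consider $R$ components whose factors are close in every mode, but which are
almost orthogonal as whole tensors. The terms of an accurate orthogonal
decomposition then split into $R$ groups, one for each component. Roughly
speaking, separating group $r$ from group $s$ requires one of the two to use a
factor that eliminates the other component. Each such factor makes a term much
smaller. The difficulty is to force many of them into a single term, because the
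groups are weighted by different measures. Lemma~\ref{lem:transfer} removes this
difficulty.

\subsection{Theoretical analysis for binary factors}

\begin{thm}\label{thm:main}
Let $R\ge2$ and $0<\delta\le\theta\le1/4$. Put
\[
\kappa=\theta^2/\delta^2,\qquad D=28\,\kappa R\,\ln(1/\theta)\,\ln(64\kappa M).
\]
Let $\x=\sum_{r=1}^R\bt_r$, where $\bt_r=\bu_r^1\otimes\cdots\otimes\bu_r^M$
and the $\bu_r^i\in\mathbb C^2$ are unit vectors. Assume that for all $r\ne s$,
\begin{equation}\label{eq:hyp}
\delta\le d(\bu_r^i,\bu_s^i)\le\theta\quad(1\le i\le M),\qquad
\sum_{i=1}^Md(\bu_r^i,\bu_s^i)^2\ge4D.
\end{equation}
Then, for every $0\le\varepsilon\le e^{-D}$,
\[
\rank_\perp^\varepsilon(\x)\ge\frac12\Big(\frac2{3\theta}\Big)^{2\lfloor R/2\rfloor},
\qquad
\rank_{\rm tree}^\varepsilon(\x)\ge\frac12\Big(\frac2{3\theta}\Big)^{2(R-1)}.
\]
\end{thm}

\begin{proof}
Let $\p_1,\dots,\p_K$ be orthonormal product vectors. Let $\Q$ be the projector
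onto the orthogonal complement of their span, and assume $\|\Q\x\|\le e^{-D}$.
Put $j=R-1$ if the family is tree-structured, and $j=\lfloor R/2\rfloor$
otherwise. Suppose, for a contradiction, that $K<\frac12(2/(3\theta))^{2j}$.
Then $K+1\le(2/(3\theta))^{2R}$. Since $R(4/9)^R\le1$, this gives
\begin{equation}\label{eq:K}
R(K+1)\le\theta^{-2R}.
\end{equation}

\paragraph{Step 1: Splitting the terms into groups}
For unit vectors $\ba,\bu,\bu'$, the largest eigenvalue of
$\bu\bu^*+\bu'\bu'^*$ is $1+|\ip{\bu}{\bu'}|$. Hence
\[
|\ip{\ba}{\bu}|\,|\ip{\ba}{\bu'}|\le\tfrac12\big(1+|\ip{\bu}{\bu'}|\big)
\le1-\tfrac14d(\bu,\bu')^2.
\]
Multiply over the modes and use \eqref{eq:hyp}. Every unit product vector $\p$
satisfies
\begin{equation}\label{eq:two}
|\ip{\p}{\bt_r}|\,|\ip{\p}{\bt_s}|\le e^{-D}\qquad(r\ne s).
\end{equation}
Applying this to $\p=\bt_r$ and to each $\p_k$ gives
$|\ip{\bt_r}{\Q\bt_s}|\le(K+1)e^{-D}$. Therefore
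\[
\ip{\bt_r}{\Q\bt_r}=\ip{\bt_r}{\Q\x}-\sum_{s\ne r}\ip{\bt_r}{\Q\bt_s}
\le\big(1+(R-1)(K+1)\big)e^{-D}.
\]
Partition $\{1,\dots,K\}$ into groups $F_1,\dots,F_R$ by assigning $k$ to an
index $r$ that maximizes $|\ip{\p_k}{\bt_r}|$. If $k\notin F_r$, then
$|\ip{\p_k}{\bt_r}|^2\le e^{-D}$ by \eqref{eq:two}. With \eqref{eq:K}, we obtain
\begin{equation}\label{eq:group}
1-\sum_{k\in F_r}|\ip{\p_k}{\bt_r}|^2\le\big(1+R(K+1)\big)e^{-D}
\le\eta:=2\theta^{-2R}e^{-D}.
\end{equation}

\paragraph{Step 2: Encoding the terms as subcubes}
This step uses the known hidden-variable description of product measurements on
qubits \cite{wk}. The subcube form also appears in \cite{zc}.

Introduce one variable $v$ for each mode $i$ and each unordered pair of
orthogonal lines of $\mathbb C^2$ that contains the $i$-th factor of some
$\p_k$. Let the unit vectors $\bb_v^0,\bb_v^1$ span these lines, and put
\[
\pi_{r,v}=|\ip{\bb_v^1}{\bu_r^i}|^2=d(\bb_v^0,\bu_r^i)^2.
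\]
Choose the labels $0$ and $1$ so that $\pi_{1,v}\le1/2$. Each of the $M$ factors
of $\p_k$ specifies a variable and a label. Let $C_k$ be the subcube that fixes
these variables to these labels.

Two different terms have orthogonal factors in some mode. In $\mathbb C^2$,
these factors give opposite values to the same variable. So the $C_k$ are
disjoint. Also,
\[
\mathbb P_{\pi_r}(C_k)=|\ip{\p_k}{\bt_r}|^2,\qquad\pi_r=(\pi_{r,v})_v.
\]
By \eqref{eq:group}, the complement $\mathcal U_r$ of $\bigcup_{k\in F_r}C_k$
satisfies $\mathbb P_{\pi_r}(\mathcal U_r)\le\eta$.

\paragraph{Step 3: Moving to nearly common measures}
For $r\ne s$, the triangle inequality and \eqref{eq:hyp} give
\begin{equation}\label{eq:tri}
|\sqrt{\pi_{r,v}}-\sqrt{\pi_{s,v}}|\le\theta,\qquad
\sqrt{\pi_{r,v}}+\sqrt{\pi_{s,v}}\ge\delta.
\end{equation}
Say that $r$ \emph{owns} $v$ if $\sqrt{\pi_{r,v}}<\delta/2$. Each variable has
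at most one owner. Define
\[
q_v=\min\Big\{\frac12,\max_s\pi_{s,v}\Big\},\qquad
q_{r,v}=\begin{cases}\pi_{r,v}&\text{if $r$ owns $v$},\\ q_v&\text{otherwise}.\end{cases}
\]
Then $q_{r,v}\le q_v$. By \eqref{eq:tri}, $\sqrt{q_v}\le\sqrt{\pi_{r,v}}+\theta$
for every $r$. In particular,
\begin{equation}\label{eq:owned}
q_v\le(3\theta/2)^2\quad\text{whenever $v$ has an owner}.
\end{equation}

We check \eqref{eq:close} for $\pi_r$ and $q_r=(q_{r,v})_v$, with
$\gamma=1/(9\kappa)\le1/9$. Suppose that $r$ does not own $v$. Then
\[
\frac{\pi_{r,v}}{q_v}\ge\Big(\frac{\sqrt{\pi_{r,v}}}{\sqrt{\pi_{r,v}}+\theta}\Big)^2
\ge\Big(\frac{\delta}{\delta+2\theta}\Big)^2\ge\gamma.
\]
This settles the case $\pi_{r,v}\le q_v$. If $\pi_{r,v}>q_v$, then $q_v=1/2$.
Comparing with $\pi_{1,v}$ gives $\pi_{r,v}\le(2^{-1/2}+1/4)^2<0.92$, so
$\pi_{r,v}-q_v<4/9\le(1-\gamma)q_v$.

Apply Lemma~\ref{lem:transfer} with $\ell=\lceil27\kappa R\ln(1/\theta)\rceil$.
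This choice gives
\[
e^{-\gamma\ell}\le\theta^{3R},\qquad\theta^{-4R}\le e^{4\ell/27},\qquad
e^{-D}\le(64\kappa M)^{-\ell}.
\]
Using \eqref{eq:K}, $27e^{4/27}<32$ and $\ell\ge54$, we conclude that
\begin{equation}\label{eq:cover}
\sum_{r=1}^R\mathbb P_{q_r}(\mathcal U_r)
\le\theta^R+2\theta^{-4R}(27\kappa M)^\ell e^{-D}
\le\frac1{16}+2^{1-\ell}<\frac12.
\end{equation}

\paragraph{Step 4: Coupling the groups}
Let the $U_v$ be independent and uniform on $[0,1]$. Put
$\xi_v^r=\mathbf 1[U_v<q_{r,v}]$, so that $\xi^r$ has law $\mathbb P_{q_r}$. If
$\xi^r_v=1$ and $\xi^s_v=0$, then $q_{s,v}<q_{r,v}\le q_v$. Thus
\begin{equation}\label{eq:rule}
\xi_v^r=1\text{ and }\xi_v^s=0\quad\Longrightarrow\quad s\text{ owns }v.
\end{equation}
By \eqref{eq:cover}, with probability at least $1/2$ there is, for every $r$, an
index $k_r\in F_r$ with $\xi^r\in C_{k_r}$. We claim that on this event some
$C_{k_r}$ fixes at least $j$ owned variables to the value $1$.

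For a general family we use a tournament count, as in \cite{yannakakis}. If
$r\ne s$, the disjoint subcubes $C_{k_r}$ and $C_{k_s}$ fix some variable to
opposite values. Choose one such variable. Draw the arc $r\to s$ if its value in
$C_{k_r}$ is $1$, and the opposite arc otherwise. By \eqref{eq:rule}, the head
of the arc owns the variable. Some $r$ has out-degree at least
$\lceil(R-1)/2\rceil=\lfloor R/2\rfloor$. Its outgoing arcs give variables with
distinct owners, and hence distinct variables.

For a tree-structured family, the subfamily $\{\p_{k_1},\dots,\p_{k_R}\}$ is
tree-structured. So all its subcubes fix a common variable, and both values
occur. By \eqref{eq:rule}, exactly one member has the value $0$, namely the one
whose group owns the variable. Remove that member and repeat. After $R-1$
rounds, the remaining member fixes $R-1$ variables with distinct owners to $1$.
This proves the claim.

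\paragraph{Step 5: Counting}
Suppose that $k\in F_r$ and that $C_k$ fixes at least $j$ owned variables to
$1$. By \eqref{eq:owned}, the event $\xi^r\in C_k$ has probability at most
$(3\theta/2)^{2j}$. The claim and a union bound over $k$ give
$1/2\le K(3\theta/2)^{2j}$. This contradicts the assumption on $K$.
\end{proof}

\subsection{Explicit tensors and the worst-case rank}

\begin{exa}({\bf An explicit real family})\label{exa:hard}
Let $R\ge2$ and $0<\theta\le1/4$. Choose a prime $p$ with $R\le p<2R$, and let
$\lambda_1,\lambda_2,\dots$ run periodically through $1,\dots,p-1$. Define
\[
\x_{R,M,\theta}=\sum_{r=1}^R\bigotimes_{i=1}^M\bu_r^i,\qquad
\bu_r^i=\begin{pmatrix}\cos\phi_r^i\\ \sin\phi_r^i\end{pmatrix},\qquad
\phi_r^i=\frac{\theta}{p}\,(\lambda_ir\bmod p).
\]
For $r\ne s$ we have $\theta/p\le|\phi_r^i-\phi_s^i|\le\theta$ and
$d(\bu_r^i,\bu_s^i)=\sin|\phi_r^i-\phi_s^i|\ge0.98|\phi_r^i-\phi_s^i|$. So the
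first condition in \eqref{eq:hyp} holds with $\delta=\theta/(3R)$, that is, with
$\kappa=9R^2$.

Over one period, $\lambda_i(r-s)$ runs through all nonzero residues modulo $p$.
The sum of $(\phi_r^i-\phi_s^i)^2$ over a period is therefore at least
\[
\frac{\theta^2}{p^2}\sum_{a=1}^{p-1}\min(a,p-a)^2\ge\frac{\theta^2(p-1)}{12}.
\]
In any interval $B$ of at least $p-1$ modes, disjoint full periods cover at
least half of $B$. Hence
\begin{equation}\label{eq:interval}
\sum_{i\in B}d(\bu_r^i,\bu_s^i)^2\ge\frac{\theta^2|B|}{25}.
\end{equation}
Finally, if $\theta\ge M^{-1/2}$ and $M\ge576R^2$, then
\begin{equation}\label{eq:D}
D=252R^3\ln(1/\theta)\ln(576R^2M)\le252R^3\ln^2M.
\end{equation}
\end{exa}

Let $K_\perp(R,M)$ and $K_{\rm tree}(R,M)$ be the largest values of
$\rank_\perp$ and $\rank_{\rm tree}$ on binary tensors with $M$ modes and KTD
rank at most $R$.

\begin{cor}\label{cor:worst}
With $C=5\cdot10^5$, for all $R,M\ge2$,
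\begin{align*}
\Big(\frac{M}{CR^3\ln^2M}\Big)^{\lfloor R/2\rfloor}&\le K_\perp(R,M)\le\binom{M+R-2}{R-1},\\
\Big(\frac{M}{CR^3\ln^2M}\Big)^{R-1}&\le K_{\rm tree}(R,M)\le\binom{M+R-2}{R-1}.
\end{align*}
The lower bounds remain true if an absolute error $\exp(-252R^3\ln^2M)$ is
allowed, for a real tensor of norm between $1$ and $R$.
\end{cor}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The lower bounds are trivial
unless $M>CR^3\ln^2M$. In that case put $\theta^2=25200R^3(\ln^2M)/M$. Then
$M^{-1/2}\le\theta\le1/4$ and $M\ge576R^2$. By \eqref{eq:interval} and
\eqref{eq:D}, the tensor $\x_{R,M,\theta}$ satisfies \eqref{eq:hyp}. Apply
Theorem~\ref{thm:main}, and note that for $j\ge1$,
\[
\frac12\Big(\frac4{9\theta^2}\Big)^j\ge\Big(\frac{M}{113400R^3\ln^2M}\Big)^j.
\]
The norm lies between $1$ and $R$ because the components are nonnegative unit
vectors.
\end{proof}

In particular, $K_\perp(R,M)=M^{\Theta(R)}$ as $M\to\infty$, uniformly for
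$2\le R\le M^{1/4}$. For fixed $R$, we have $K_{\rm tree}(R,M)=M^{R-1-o(1)}$.

\begin{cor}\label{cor:alg}
Consider a deterministic or randomized algorithm that returns a sum $\hat\x$ of
orthogonal Kronecker products in the binary format. Suppose that for some finite
$c=c(R,M)$ and all inputs,
\[
\mathbb E\|\x-\hat\x\|\le c\inf\{\|\x-\y\|:\ \y\text{ has KTD rank at most }R\}.
\]
Then, on some real input, it almost surely returns at least
$(M/(CR^3\ln^2M))^{\lfloor R/2\rfloor}$ terms. If its output is tree-structured,
the exponent is $R-1$.
\end{cor}

\begin{proof}
On the tensor of Corollary~\ref{cor:worst} the right-hand side vanishes, so
$\hat\x=\x$ almost surely.
\end{proof}

\begin{rem}
The tensors of Example~\ref{exa:hard} have Frobenius norm at most $R$ and
spectral norm at least $1$. The norm-ratio bound of \cite{li} gives at most
$R^2$ for them. In Corollary~\ref{cor:worst}, their components are already
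orthogonal up to $e^{-D}$, by \eqref{eq:two}. The large number of terms is the
cost of making orthogonality exact.
\end{rem}

\subsection{Comparison with tree-structured decompositions}
Neither exponent in Theorem~\ref{thm:main} can be improved. The tournament in
its proof can be turned into a decomposition, which for large $R$ needs about
the square root of the number of terms of the best tree.

\begin{thm}\label{thm:sharp}
Fix $R\ge2$. Let $\x=\x_{R,M,\theta}$ with $\theta^2=(\ln^3M)/M$, and let
$\varepsilon=\exp(-\ln^{5/2}M)$. As $M\to\infty$,
\[
\rank_\perp^\varepsilon(\x)=M^{\lfloor R/2\rfloor+o(1)},\qquad
\rank_{\rm tree}^\varepsilon(\x)=M^{R-1+o(1)}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:interval} and \eqref{eq:D}, Theorem~\ref{thm:main} applies for
large $M$ and gives both lower bounds. Theorem~\ref{thm:upper} gives the upper
bound for trees. It remains to construct a short orthogonal approximation.

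\paragraph{Step 1: The approximation}
Split the modes into intervals $B_1,\dots,B_R$ of length at least
$\lfloor M/R\rfloor$, and write $\bt_r^B=\bigotimes_{i\in B}\bu_r^i$. Take a
tournament on $\{1,\dots,R\}$ with all out-degrees at most $\lfloor R/2\rfloor$.
For example, place the vertices evenly on a circle and orient each pair along a
shortest clockwise arc. Define
\[
\y_r=\bigotimes_{s=1}^R\y_{r,s},\qquad
\y_{r,s}=\begin{cases}
\bt_r^{B_s}-\ip{\bt_s^{B_s}}{\bt_r^{B_s}}\,\bt_s^{B_s}&\text{if }r\to s,\\
\bt_r^{B_s}&\text{otherwise}.\end{cases}
\]
The vector $\y_r$ is an orthogonal projection of $\bt_r$. By
\eqref{eq:interval},
\[
\|\bt_r-\y_r\|^2=1-\|\y_r\|^2\le\sum_{s:\,r\to s}|\ip{\bt_s^{B_s}}{\bt_r^{B_s}}|^2
\le R\,e^{-\theta^2\lfloor M/R\rfloor/25}.
\]
Thus $\|\x-\sum_r\y_r\|\le\varepsilon$ for large $M$.

\paragraph{Step 2: Orthogonal expansion}
Let $r\to s$ and $c_i=\ip{\bu_s^i}{\bu_r^i}$. Telescoping over $B_s$ gives
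\[
\y_{r,s}=\sum_{i\in B_s}\Big(\bigotimes_{h\in B_s,\,h<i}c_h\bu_s^h\Big)\otimes
(\bu_r^i-c_i\bu_s^i)\otimes\Big(\bigotimes_{h\in B_s,\,h>i}\bu_r^h\Big).
\]
In mode $i$, the $i$-th summand is orthogonal to all later summands and to
$\bt_s^{B_s}$. Expanding the product writes $\y_r$ as a sum of at most
$M^{\lfloor R/2\rfloor}$ orthogonal product vectors. Every term of $\y_s$ has
the factor $\bt_s^{B_s}$ on $B_s$. So it is orthogonal to every term of $\y_r$
whenever $r\to s$. Since every pair is joined by an arc, all the terms are
orthogonal. There are at most $RM^{\lfloor R/2\rfloor}$ of them.
\end{proof}

\subsection{Extension to arbitrary block sizes and large errors}
Step 2 in the proof of Theorem~\ref{thm:main} is specific to $\mathbb C^2$, and
that theorem concerns small errors. A different argument gives a smaller, but
still superpolynomial, bound without these restrictions.

\begin{thm}\label{thm:const}
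There is an absolute constant $m_0$ with the following property. Let $s\ge1$,
$m\ge m_0$, $M=sm$ and $R=2^s$, and let $J_1,\dots,J_M\ge2$ be arbitrary. There
is a real unit tensor $\x$ of KTD rank at most $R$ such that every sum $\hat\x$
of at most
\[
m^{s/100}=\big(M/\log_2R\big)^{(\log_2R)/100}
\]
orthogonal complex product vectors satisfies $\|\x-\hat\x\|^2\ge1-R^{-1/4}$.
\end{thm}

\begin{proof}
Split the modes into $s$ intervals of length $m$. On each interval consider the
unit tensor
\[
\w=\frac1{\sqrt m}\sum_{i=1}^m\e_0^{\otimes(i-1)}\otimes\e_1\otimes\e_0^{\otimes(m-i)}
=\lim_{t\to0}\frac{(\e_0+t\e_1)^{\otimes m}-\e_0^{\otimes m}}{t\sqrt m}.
\]
We show that any $K\le m^{s/100}$ orthonormal product vectors satisfy
\begin{equation}\label{eq:energy}
\sum_{k=1}^K|\ip{\p_k}{\w^{\otimes s}}|^2\le2^{-s/3}.
\end{equation}
This suffices. Indeed, the limit above provides a real unit tensor $\x$ of rank
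at most $2^s$ within $2^{-s/8}-2^{-s/6}$ of $\w^{\otimes s}$. Its projection
onto the span of any such family has norm at most $2^{-s/8}=R^{-1/8}$.

Let $\p=\bigotimes_i\ba^i$ have unit factors. Put $\alpha_i=|\ip{\ba^i}{\e_0}|$,
$\beta_i=(1-\alpha_i^2)^{1/2}$ and $\tau=m^{-1/8}$. Its part $\p^B$ on an
interval $B$ satisfies
\begin{equation}\label{eq:block}
|\ip{\p^B}{\w}|\le\frac1{\sqrt m}\sum_{i\in B}\beta_i\prod_{h\in B\setminus\{i\}}\alpha_h.
\end{equation}
Let $E_B=\{i\in B:\beta_i\ge\tau\}$. Call $B$ \emph{marked} for $\p$ if
$\alpha_i<\tau$ for some $i\in B$, or if $|E_B|>\tau\sqrt m/20$.

\paragraph{Step 1: Marked intervals}
Suppose that $\alpha_i<\tau$. The $i$-th summand contributes at most $m^{-1/2}$
to \eqref{eq:block}. The other summands share the factor $\alpha_i$, and after
its removal their squares sum to at most one. By Cauchy--Schwarz they contribute
at most $\tau$. If instead $|E_B|>\tau\sqrt m/20$, then \eqref{eq:block} is at
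most $\sqrt m\,\exp(\frac12-m^{1/8}/40)$. For large $m$, both cases give
\begin{equation}\label{eq:marked}
|\ip{\p^B}{\w}|\le2\tau.
\end{equation}

\paragraph{Step 2: Unmarked intervals}
Put $b^2=\sum_{i\in B\setminus E_B}\beta_i^2$. Then
$\prod_{i\in B\setminus E_B}\alpha_i\le e^{-b^2/2}$, and
\[
\frac1{\sqrt m}\sum_{i\in B}\frac{\beta_i}{\alpha_i}
\le\frac{b}{\sqrt{1-\tau^2}}+\frac{|E_B|}{\tau\sqrt m}
\le\frac{b}{\sqrt{1-\tau^2}}+\frac1{20}.
\]
We have $be^{-b^2/2}\le e^{-1/2}$ and $(e^{-1/2}+1/20)^2<1/2$. For large $m$,
\eqref{eq:block} therefore gives
\begin{equation}\label{eq:unmarked}
|\ip{\p^B}{\w}|^2\le\frac12\prod_{i\in E_B}\alpha_i^2.
\end{equation}

\paragraph{Step 3: Terms with the same marked intervals}
Fix a set $A$ of intervals. Let $G_A$ consist of the $k$ for which $A$ is
exactly the set of intervals marked for $\p_k$. For $k\in G_A$, form
$\tilde\p_k$ as follows: in every unmarked interval, replace each factor with
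$\beta_i<\tau$ by $\e_0$.

These vectors are still orthonormal. To see this, suppose that two terms of
$G_A$ have orthogonal factors in a mode $i$ of an unmarked interval. Bessel's
inequality for $\e_0$ gives $\alpha_i^2+\alpha_i'^2\le1$. Hence
$\beta_i\ge\alpha_i'\ge\tau$ and $\beta_i'\ge\alpha_i\ge\tau$, so neither factor
is replaced.

Let $\y_A$ be the unit tensor equal to $\w$ on the intervals of $A$ and to
$\e_0^{\otimes m}$ on the others. By \eqref{eq:unmarked} and Bessel's
inequality,
\[
\sum_{k\in G_A}|\ip{\p_k}{\w^{\otimes s}}|^2
\le2^{-(s-|A|)}\sum_{k\in G_A}|\ip{\tilde\p_k}{\y_A}|^2\le2^{-(s-|A|)}.
\]

\paragraph{Step 4: Summation}
By the entropy bound for binomial sums, there are at most $2^{0.47s}$ sets $A$
with $|A|\le s/10$. Together they contribute at most $2^{-0.43s}$ to
\eqref{eq:energy}. By \eqref{eq:marked}, all other terms contribute at most
$K(2\tau)^{s/5}$, which is at most $20^{-s}$ for large $m$. Since
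$2^{-0.43}+1/20<2^{-1/3}$, inequality \eqref{eq:energy} follows. None of the
conditions on $m$ depends on $s$ or on the $J_i$.
\end{proof}

\section{Conclusion and future works}\label{sec:con}
For binary factors and $2\le R\le M^{1/4}$, requiring orthogonal terms can turn
a KTD with $R$ terms into one with $M^{\Theta(R)}$ terms, and never into more.
This loss belongs to the orthogonal model, so no choice of sketch or of power
iterations removes it. An algorithm that competes with the best rank-$R$ KTD
using polynomially many terms must return non-orthogonal terms.

Three questions remain open. First, for exact orthogonal decompositions we only
place the exponent of $M$ between $\lfloor R/2\rfloor$ and $R-1$.
Theorem~\ref{thm:sharp} shows that the exponent in Theorem~\ref{thm:main} cannot
be raised at the accuracy allowed there. Second, we do not know whether the
bound $M^{\Omega(R)}$ holds for factors with three or more entries, where
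Theorem~\ref{thm:const} gives the exponent $\Omega(\log R)$. Third, our bounds
need many factors, and the constants have not been optimized. They do not decide
whether the orthogonal rank can be superlinear in the rank for $M=3$.

\begin{thebibliography}{99}
\bibitem{phan} A.-H. Phan, A. Cichocki, P. Tichavsk\'y, D. P. Mandic,
K. Matsuoka, On revealing replicating structures in multiway data: a novel
tensor decomposition approach, Proc. LVA/ICA, 2012.
\bibitem{bw} K. Batselier, N. Wong, A constructive arbitrary-degree Kronecker
product decomposition of tensors, Numer. Linear Algebra Appl. 24 (2017).
\bibitem{blw} K. Batselier, H. Liu, N. Wong, A constructive algorithm for
decomposing a tensor into a finite sum of orthonormal rank-1 terms, SIAM J.
Matrix Anal. Appl. 36 (2015); arXiv:1407.1593.
\bibitem{salmi} J. Salmi, A. Richter, V. Koivunen, Sequential unfolding SVD for
tensors with applications in array signal processing, IEEE Trans. Signal
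Process. 57 (2009).
\bibitem{source} S. Ahmadi-Asl, N. Rezaeian, A. L. F. de Almeida, Y. Liu, Fast
randomized Kronecker tensor decomposition: algorithms and error analysis,
arXiv:2412.02597.
\bibitem{zeng} C. Zeng, Rank properties and computational methods for orthogonal
tensor decompositions, arXiv:2103.07053.
\bibitem{kolda} T. G. Kolda, Orthogonal tensor decompositions, SIAM J. Matrix
Anal. Appl. 23 (2001).
\bibitem{lp} B. Lovitz, F. Petrov, A generalization of Kruskal's theorem on
tensor decomposition, arXiv:2103.15633.
\bibitem{li} Z. Li, Y. Nakatsukasa, T. Soma, A. Uschmajew, On orthogonal tensors
and best rank-one approximation ratio, SIAM J. Matrix Anal. Appl. 39 (2018);
arXiv:1707.02569.
\bibitem{aku} A. Agrachev, K. Kozhasov, A. Uschmajew, Chebyshev polynomials and
best rank-one approximation ratio, arXiv:1904.00488.
\bibitem{bondurant} R. S. Bondurant, Near-quantum optimum receivers for the
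phase-quadrature coherent-state channel, Opt. Lett. 18 (1993).
\bibitem{ms} A. Moitra, M. Saks, A polynomial time algorithm for lossy
population recovery, Proc. FOCS, 2013.
\bibitem{wk} V. J. Wright, R. Kunjwal, Contextuality in composite systems: the
role of entanglement in the Kochen--Specker theorem, arXiv:2109.13594.
\bibitem{zc} Y. Zhao, L. Chen, Multiqubit orthogonal product bases,
arXiv:2608.18421.
\bibitem{yannakakis} M. Yannakakis, Expressing combinatorial optimization
problems by linear programs, J. Comput. System Sci. 43 (1991).
\end{thebibliography}

\end{document}
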